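# FREQUENCY INFORMATION AND THE LEAST COMPLEX GRAMMAR

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the probabilities of strings determine the stochastic context-free grammar that produced them. Grammars are in Chomsky normal form with $n$ variables, and the alphabet may have as few as two letters.

Suppose that every variable can produce two fixed letters and that the productions include a cycle $Z_i\to Z_{i+1}Z_{i+1}$ through all the variables. We prove that, for almost all production probabilities, no equivalent grammar has fewer variables, and every equivalent grammar with $n$ variables arises by a linear change of variables. When all productions are present, strings of length at most $8\log_2 n+7$ suffice for this conclusion. That length is optimal up to a constant factor for a fixed alphabet.

When all terminal productions are present and each binary production is included independently with a fixed probability, the linear freedom disappears. For large $n$, almost every such grammar is the unique one with fewest productions for its distribution. It can therefore be identified in the limit from random positive examples. No bound on running time or sample size is claimed.

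## 1. Preliminaries

### 1a. Introduction

Feldman, Gips, Horning and Reder [69] posed grammatical inference as a search for the least complex grammar that fits the data. They suggested that frequencies could separate different grammars for one language, and that typical behavior matters more than the worst case. This raises a question which comes before any choice of algorithm. Is the least complex grammar that fits the frequencies typically the grammar that produced them? If it is not, even a perfect learner may assign the wrong structure to every sentence.

The finite-state case is well understood. A minimal weighted automaton is unique up to a change of basis [Schützenberger 61], and generic hidden Markov models are identifiable [Petrie 69; Allman, Matias and Rhodes 09]. Strings of logarithmic length suffice for typical machines [Trakhtenbrot and Barzdin 73; Huang et al. 16]. The linear algebra extends to context-free grammars when the trees are observed [Berstel and Reutenauer 82].

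Much less is known when only strings are observed. Horning [69] obtained convergence to a best grammar from an enumerated class. Hsu, Kakade and Liang [12] found by a numerical rank test that their version of the general model is not identifiable. Clark [13] recovers structure for a subclass of the substitutable languages. Clark and Fijalkow [20] do so when each variable has a terminal of its own and ambiguity is restricted. Recent analyses of random grammars concern layered grammars without recursion [Parley, Cagnetta and Wyart 26; Ren et al. 26]. Whether equivalence of stochastic grammars is decidable is a long-standing open problem [Forejt et al. 14; de la Higuera, Scicluna and Nederhof 14].

We treat recursive, highly ambiguous grammars with any number of variables over as few as two letters. Section 2 proves a context-free counterpart of Schützenberger's theorem for a decidable class of *nonsingular* grammars. Almost all probabilities give a nonsingular grammar, provided that $3n$ specified productions are present. Section 3a proves the logarithmic length bound for grammars containing all productions. Sections 3b and 3c answer the opening question affirmatively for grammars with all terminal productions and a dense random set of binary ones. All of these last grammars generate every nonempty string, so an informant in the sense of Gold [67] could not tell them apart.

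The method is geometric. The probabilities of $a,aa,aaa,\dots$ define an algebraic curve, and the variables of the grammar can be recovered as the functions on that curve which grow slowly at infinity. A second letter then distinguishes left from right.

### 1b. Definitions, Notation

The terminal alphabet $T$ has $m\ge2$ letters, two of which are $a$ and $b$. The variables are $Z_1,\dots,Z_n$, with start symbol $Z_1$. Productions have the forms $Z_k\to c$ and $Z_k\to Z_iZ_j$.

A *skeleton* is a set of productions containing at least one for each variable. The *complete* skeleton contains all productions. A *stochastic grammar* on a skeleton gives its productions positive probabilities, with sum 1 for each left side. It is *proper* if its string probabilities sum to 1. For a fixed skeleton, "almost all" refers to Lebesgue measure on these assignments.

Our uniqueness statements allow competing grammars to have complex weights.

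**Def 1b1** A *weighted grammar* of dimension $n$ is a triple $W=(\alpha,(\lambda_c)_{c\in T},B)$. Here $\alpha$ is a linear form on $\mathbb C^n$, each $\lambda_c\in\mathbb C^n$, and $B:\mathbb C^n\times\mathbb C^n\to\mathbb C^n$ is bilinear. Put

$$I(c)=\lambda_c,\qquad I(y)=\sum_{y=uv}B(I(u),I(v))\quad(|y|\ge2),\qquad f_W(y)=\alpha I(y),$$

where $u,v$ are nonempty. Grammars with the same function $f$ are *equivalent*.

The weighted grammars of dimension $n$ form a space $\mathbb C^d$, where $d=n^3+mn+n$. For a stochastic grammar, $\alpha$ is the first coordinate, $(\lambda_c)_k$ is the probability of $Z_k\to c$, and $B_{kij}$ is that of $Z_k\to Z_iZ_j$. Then $f(y)$ is the probability of $y$.

**Def 1b2** For an invertible matrix $g$, let

$$W^g=\bigl(\alpha g,\ (g^{-1}\lambda_c),\ g^{-1}B(g\,\cdot,g\,\cdot)\bigr).$$

We call $W$ and $W^g$ *similar*. Similar grammars are equivalent, by induction on length.

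**Example 1b3** Let $G$ be stochastic on the complete skeleton. If $g$ is real, close to the identity, and fixes both $\alpha$ and the all-ones vector, then $G^g$ is again stochastic. So uniqueness up to similarity is the most one can ask for on this skeleton.

On other skeletons even this can fail. The grammar $Z_1\to Z_2Z_1\mid a,\ Z_2\to a$ is equivalent to its mirror image. They are not similar, since $B(B(u,v),w)$ vanishes identically in only one of them.

The next lemma is the usual renormalization [Chi 99].

**Lemma 1b4** Suppose that every variable of a skeleton has a terminal production. Give the productions positive weights with sum less than 1 for each left side, and let $\alpha$ be the first coordinate. After a diagonal similarity and a rescaling of $\alpha$, the grammar is stochastic on the same skeleton.

*Proof* The map $x\mapsto\sum_c\lambda_c+B(x,x)$ takes $[0,1]^n$ continuously into itself. It has a fixed point, which is necessarily positive. Put this vector on the diagonal of $g$. ∎

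We use three standard facts.

**(F1)** If $r$ quadric hypersurfaces are intersected in projective space over an algebraically closed field, the degrees of the irreducible components sum to at most $2^r$ [Fulton 98, Example 12.3.1].

**(F2)** Suppose that $n-1$ quadratic forms have independent differentials at every common zero in $\mathbb P^n(\mathbb C)$. Their zero set is a smooth irreducible curve. Every regular section of $\mathcal O(1)$ on it is the restriction of a linear form. Every quadratic form vanishing on it is a linear combination of the given ones [Hartshorne 77, Exercises II.8.4 and III.5.5].

**(F3)** The first-order theories of the real and complex fields have effective quantifier elimination [Tarski 51]. In particular, a subset of a complex affine space which is definable in the field $\mathbb C$ and has nonempty interior contains the complement of a proper algebraic subset.

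## 2. Nonsingular Grammars

### 2a. The Curve of a Grammar

For a weighted grammar write

$$\lambda=\lambda_a,\qquad Q(x)=B(x,x),\qquad M(x)=\mathrm{Id}-B(x,\cdot)-B(\cdot,x).$$

The matrix $M(x)$ is the derivative of $x-Q(x)$, so it depends on $B$ only through $Q$. The series $X(z)=\sum_{j\ge1}I(a^j)z^j$ converges near 0. It is the unique solution without constant term of

$$x=z\lambda+Q(x).\tag{1}$$

Let $\Gamma\subset\mathbb C^{1+n}$ be the set of all solutions $(z,x)$ of (1).

**Lemma 2a1** In dimension $r$, the field $\mathbb C(z,X)$ has degree at most $2^r$ over $\mathbb C(z)$. If equality holds, then

a) $Q(x)\ne0$ for every $x\ne0$;

b) the coordinates of $X$ are linearly independent over $\mathbb C$.

*Proof* Since $\det M(X)$ has constant term 1, $X$ is an isolated solution of (1) over the algebraic closure of $\mathbb C((z))$. It is therefore algebraic over $\mathbb C(z)$, and its conjugates are also isolated solutions. Apply (F1) to the $r$ quadrics $x_0x-z\lambda x_0^2-Q(x)$. There are at most $2^r$ conjugates.

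If there are exactly $2^r$, the quadrics have no other common zero. In particular they have none with $x_0=0$, which is a).

If b) fails, $X$ takes its values in a subspace of dimension $r-1$. Applying a linear projection onto this subspace to (1) exhibits $X$ as the series of a grammar of dimension $r-1$. The degree is then at most $2^{r-1}$. ∎

When $\lambda\ne0$, the condition

$$x_0x-Q(x)\in\mathbb C\lambda\tag{2}$$

is given by $n-1$ quadratic forms in $(x_0,x)$. Let $C\subset\mathbb P^n$ be their zero set. Its part with $x_0=1$ is isomorphic to $\Gamma$, because (1) expresses $z$ as a polynomial in $x$.

**Def 2a2** A weighted grammar of dimension $n\ge2$ is *nonsingular* iff

1) $\lambda\ne0$, and the forms (2) have independent differentials at every point of $C$;

2) the equation $x=Q(x)$ has $2^n$ solutions at which $M(x)$ is invertible and $\alpha x$ takes distinct values;

3) for every nonzero alternating bilinear map $D:\mathbb C^n\times\mathbb C^n\to\mathbb C^n$, there is a point of $\Gamma$ at which $M$ is invertible and

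$$\alpha M^{-1}D(M^{-1}\lambda_a,\,M^{-1}\lambda_b)\ne0.\tag{3}$$

These conditions are preserved by similarity and by nonzero rescaling of $\alpha$.

### 2b. Uniqueness

The proof needs only the following statistics, for $c\in T$ and $j\ge0$:

$$s_c(j)=\sum_{i=0}^jf(a^ica^{j-i}),\qquad s_*(j)=\sum_{i=0}^j(2i-j)\,f(a^iba^{j-i}).\tag{4}$$

**Theorem 2b1** Let $W$ be nonsingular of dimension $n$. Let $W'$ be any weighted grammar of dimension at most $n$ with the same statistics (4). Then $W'$ has dimension $n$ and is similar to $W$.

*Proof* Primes denote the objects belonging to $W'$.

*The function field.* Since $s_a(j)=(j+1)f(a^{j+1})$, the two grammars have the same series $\varphi=\alpha X=\alpha'X'$. By condition 1) and (F2), $\Gamma$ is irreducible. Hence a polynomial vanishing on the germ $(z,X(z))$ vanishes on all of $\Gamma$, and $K=\mathbb C(z,X)$ is the function field of $C$.

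By condition 2), $\Gamma$ has $2^n$ branches over a neighborhood of $z=0$, and $\alpha x$ separates them. The minimal polynomial of $\varphi$ over $\mathbb C(z)$ vanishes on each branch, so its degree is at least $2^n$. Apply Lemma 2a1 to both grammars. We find that $W'$ has dimension $n$, that

$$K=\mathbb C(z,\varphi)=\mathbb C(z,X'),$$

and that a) and b) of the lemma hold for both.

*The variables.* The coordinates of $X'$ are now rational functions on $C$. They satisfy $X'=z\lambda'+Q'(X')$ wherever they are defined. By a) and compactness of the unit sphere, $\|Q'(v)\|\ge\kappa\|v\|^2$ for some $\kappa>0$. Equation (1) gives $|z|\le\kappa_1(1+\|x\|)^2$ on $\Gamma$. Thus, away from finitely many points of $\Gamma$,

$$\|X'\|\le\kappa_2(1+|z|^{1/2})\le\kappa_3(1+\|x\|).$$

Each $x_0X'_i$ is therefore a locally bounded rational section of $\mathcal O(1)$ on $C$, including at infinity. Since $C$ is smooth, the section is regular. By (F2) it is a linear form.

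Both $X$ and $X'$ vanish at $z=0$, so $X'=gX$ for a constant matrix $g$. This matrix is invertible by b). Replacing $W'$ by $(W')^g$, we may assume $X'=X$. We shall prove that now $W'=W$.

*The symmetric part.* The coefficient of $z$ gives $\lambda'=\lambda$, and b) gives $\alpha'=\alpha$. By (1), each coordinate of $Q'-Q$ vanishes on $C$. By (F2) it equals $\psi(x_0x-Q(x))$ for some linear form $\psi$. It has no term in $x_0$, so $\psi=0$. Therefore $Q'=Q$ and $M'=M$, and $B-B'$ is alternating.

*The other letters.* Let $Y_c(z,z')=\sum_{i,j}I(a^ica^j)z^iz'^j$. Splitting a tree at its root gives

$$Y_c=\lambda_c+B(X(z),Y_c)+B(Y_c,X(z')).\tag{5}$$

So $Y_c(z,z)=M^{-1}\lambda_c$, where $M=M(X(z))$. The series $\alpha Y_c(z,z)$ has coefficients $s_c(j)$. Hence $\alpha M^{-1}(\lambda_c-\lambda'_c)$ vanishes on the germ, and so at every point of $\Gamma$ where it is defined.

Take a nonzero alternating scalar form $\omega$ and put $D(u,v)=\omega(u,v)(\lambda_c-\lambda_c')$. Condition 3) forces $D=0$. Thus $\lambda'_c=\lambda_c$.

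*Left and right.* Differentiating (1) gives $dX/dz=M^{-1}\lambda_a$. Apply $\partial_z-\partial_{z'}$ to (5) with $c=b$, and set $z'=z$. With $u=M^{-1}\lambda_a$ and $v=M^{-1}\lambda_b$, the result is

$$\sum_{j\ge1}s_*(j)z^{j-1}=\alpha M^{-1}\bigl(B(u,v)-B(v,u)\bigr).$$

Subtract the same identity for $W'$. For $D=B-B'$ we get $2\alpha M^{-1}D(u,v)=0$ on the germ, and hence wherever it is defined on $\Gamma$. Condition 3) gives $B'=B$. ∎

The second letter cannot be dispensed with, since the weights of the strings $a^j$ depend on $B$ only through $Q$.

**Corollary 2b2** For rational weights, nonsingularity is decidable. Equivalence of $W$ and $W'$ is decidable when $W$ is nonsingular and $W'$ has no larger dimension. In particular, equivalence of two nonsingular grammars is decidable.

*Proof* Nonsingularity and similarity are first-order conditions over $\mathbb C$. Apply (F3) and the theorem. ∎

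### 2c. Almost All Probabilities Are Nonsingular

**Def 2c1** A skeleton with $n\ge2$ variables is *cyclic* iff, after renumbering the variables other than $Z_1$, it contains the $3n$ productions

$$Z_i\to a\mid b\mid Z_{i+1}Z_{i+1}\qquad(i\bmod n).$$

Its other productions are arbitrary.

**Lemma 2c2** Let $\alpha x=x_1$ and $B(u,v)_i=u_{i+1}v_{i+1}$. For suitable $\lambda_a,\lambda_b$, with all other $\lambda_c=0$, this grammar is nonsingular.

*Proof* We have $(Mv)_i=v_i-2x_{i+1}v_{i+1}$ and $\det M=1-2^nx_1\cdots x_n$.

*Condition 2).* A solution of $x_i=x_{i+1}^2$ is determined by $x_1$, which may be any root of $x_1^{2^n}=x_1$. There are $2^n$ such roots. The coordinates of a solution are all zero or all of modulus one, so $\det M\ne0$.

*Condition 1).* Consider the rational map $(x_0:x)\mapsto[x_0x-Q(x)]$ from $\mathbb P^n$ to $\mathbb P^{n-1}$. It is undefined only at the points $(1:x)$ just found. There $M$ is invertible, so the forms (2) have independent differentials for any $\lambda\ne0$. At the other points of $C$, independence holds whenever $[\lambda]$ is a regular value of the map. By Sard's theorem we can choose such a $\lambda$ with no zero coordinate.

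*Condition 3).* Choose $\nu=\lambda_b$ so that

$$w_{ij}=\lambda_{i-1}\nu_{j-1}-\lambda_{j-1}\nu_{i-1}\ne0\qquad(i\ne j),$$

where the subscripts denote coordinates. Let $\xi$ be any vector with $\xi_i^2=-\lambda_{i-1}$. The substitution $z=t^2$, $x=ty$ turns (1) into $y/t=\lambda+Q(y)$. By the implicit function theorem, $\Gamma$ has points with $x=t\xi+O(1)$ as $t\to\infty$. At these points $M$ is invertible, and for fixed $v$,

$$(M^{-1}v)_i=-\frac{v_{i-1}}{2t\xi_i}+O(t^{-2}),\qquad(\alpha M^{-1})_k=\frac{(2x_2)\cdots(2x_k)}{\det M}.$$

Given an alternating $D\ne0$, let $k$ be the largest index for which the coordinate $D_k$ is nonzero. The left side of (3), multiplied by $\det M$, is

$$(2t)^{k-3}\,\xi_2\cdots\xi_k\left(\sum_{i<j}\frac{D_{kij}\,w_{ij}}{\xi_i\xi_j}+O(1/t)\right).$$

The signs of the $\xi_i$ can be chosen independently. The functions $\varepsilon_i\varepsilon_j$, $i<j$, are linearly independent on $\{\pm1\}^n$. So the sum is nonzero for some choice of signs, and (3) holds for large $t$. ∎

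**Theorem 2c3** On any cyclic skeleton, almost all stochastic grammars are nonsingular. For each of these, every equivalent weighted grammar has dimension at least $n$, and those of dimension $n$ are similar to it.

*Proof* Nonsingularity is open in the usual topology. For condition 1) this follows from compactness of $\mathbb P^n$, and for 2) from the implicit function theorem. Condition 3) says that certain linear functionals of $D$ span the dual space. Finitely many of them suffice, and their points persist under perturbation because $M$ is invertible there.

By Lemma 2c2 and (F3), all complex weights on the skeleton outside a proper algebraic subset are nonsingular. These include small positive weights. Lemma 1b4 then gives a nonsingular stochastic grammar on the skeleton.

Now apply (F3) in the affine space of weights having sum 1 for each left side. The exceptions lie in a proper algebraic subset, whose real points have measure zero. The second assertion is Theorem 2b1. ∎

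Thus every stochastic grammar with $n\ge2$ can be made nonsingular by an arbitrarily small perturbation which adds at most $3n$ productions.

## 3. Grammatical Inference

### 3a. Short Strings Suffice

Theorem 2b1 uses strings of every length. We first show that short strings determine as many parameters as all strings do. The method, degenerating a Jacobian to its leading terms, is familiar from the study of secant varieties [Draisma 08].

**Lemma 3a1** For $n\ge2$, the Jacobian of $W\mapsto(f_W(y))_{|y|\le8\log_2n+6}$ has rank at least $d-n^2$ at some point of $\mathbb C^d$.

*Proof* We write $k$ for $Z_k$, and omit any definition below whose index $k$ exceeds $n$.

Give weight 1 to $1\to a$, $2\to b$, and the *inner* productions

$$3\to(1,2),\quad4\to(3,2),\quad5\to(1,4),\quad6\to(3,4),\quad k\to(\lceil k/2\rceil+1,\,r_k)\quad(k\ge7),$$

where $r_k=2$ for odd $k$ and $r_k=4$ for even $k$. With these productions, $k$ derives a single string $u_k$. For $k\ge7$, passing to the left child halves $k-2$, rounding up, and removes at most three letters. Hence $|u_k|\le3\log_2n+2$.

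For $k\ge2$ add an *outer* production $\pi_k\to(k,\sigma_k)$ of weight $t^{k-\pi_k}$, where

$$(\pi_2,\sigma_2)=(1,1),\qquad(\pi_3,\sigma_3)=(2,1),\qquad\pi_k=\lfloor k/2\rfloor+1\quad(k\ge4).$$

For $k\ge4$ take $\sigma_k=1$ if $k$ is even and $\sigma_k=3$ if it is odd. All other productions have weight zero, and $\alpha$ is the first coordinate. Let $y_1$ be empty and let $y_k=u_{\sigma_k}y_{\pi_k}$. Then $|y_k|\le2\log_2n+2$.

A step from a parent $i$ to a child $j$ uses a production whose exponent of $t$ is at least $j-i$. Equality holds only for the left child of an outer production. So a tree from 1 with a single unexpanded leaf $k$ has weight divisible by $t^{k-1}$. Exactly one such tree attains this exponent. It has $k$ at its left end, followed by $y_k$.

Divide the Jacobian columns for $B_{kij}$ and $(\lambda_c)_k$ by $t^{k-1}$, and let $t\to0$. The columns for $B_{kij}$, $(\lambda_c)_k$ and $\alpha_i$ tend respectively to the indicator vectors of

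$$u_iu_jy_k,\qquad c\,y_k,\qquad u_i.$$

All these strings satisfy the length bound. For small $t\ne0$, the rank is at least the number of distinct strings among them.

To count them, rewrite sequences of variables by replacing the right side of an inner production by its left side. The right sides are distinct. Their second entries lie in $\{2,4\}$ and their first entries do not, so two occurrences never overlap. Rewriting shortens a sequence, and hence every sequence has a unique irreducible form. Each sequence can be reached by rewriting its full expansion in the symbols 1 and 2. Thus distinct irreducible sequences give distinct terminal strings.

The string $y_k$ comes from a sequence over $\{1,3\}$. These sequences are distinct because the pairs $(\pi_k,\sigma_k)$ are distinct. Prefixing $(i,j)$ leaves the sequence irreducible unless $(i,j)$ is one of the $n-2$ inner right sides. We obtain $n(n^2-n+2)$ strings in this way. The $u_i$ give $n$ more, and the $cy_k$ with $c\ne a,b$ give another $(m-2)n$. The total is $d-n^2$. ∎

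A rank bound gives only local uniqueness. To make it global we use a derivation, much as Lie derivatives are used in the study of nonlinear observability [Hermann and Krener 77].

**Theorem 3a2** Let $n\ge2$. For almost all stochastic grammars $G$ on the complete skeleton, every weighted grammar of dimension at most $n$ which agrees with $G$ on all strings of length at most $8\log_2n+7$ is similar to $G$.

*Proof* Regard each $f(y)$ as a polynomial on $\mathbb C^d$. Let $F_j$ be the field generated over $\mathbb C$ by those with $|y|\le j$, and put $\ell=\lfloor8\log_2n+6\rfloor$.

If $W$ is nonsingular and $W^g=W$, then $gX=X$. Lemma 2a1 b), which holds for nonsingular grammars, gives $g=\mathrm{Id}$. So the general similarity class has dimension $n^2$, and every $F_j$ has transcendence degree at most $d-n^2$. By Lemma 3a1, $F_\ell$ attains this bound. Therefore $F_{\ell+1}$ is algebraic over $F_\ell$.

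Put $J=B(\lambda_a,\cdot)+B(\cdot,\lambda_a)$. Define a derivation of the polynomial ring on $\mathbb C^d$ by

$$\delta\alpha=0,\qquad\delta\lambda_c=J\lambda_c,\qquad\delta B=J\circ B.$$

Applied to the value of a tree, $\delta$ gives one node a new sibling labelled $a$, summing over all nodes and both sides. Deleting the marked leaf reverses this operation. Consequently

$$\delta f(y)=\sum_{y=uv}f(uav),\tag{6}$$

where $u$ or $v$ may now be empty. In particular $\delta F_\ell\subset F_{\ell+1}$.

Let $h\in F_{\ell+1}$ have minimal polynomial $\sum_ip_iU^i$ over $F_\ell$. Then

$$\delta h=-\frac{\sum_i(\delta p_i)h^i}{\sum_iip_ih^{i-1}}\in F_{\ell+1}.$$

Let $R$ be the $\mathbb C$-algebra generated by the $f(y)$ with $|y|\le\ell+1$. Choose a common denominator $\Delta\in R\setminus\{0\}$ for the derivatives of its generators. The ring $R[1/\Delta]$ is closed under $\delta$. By (6),

$$\delta^jf(c)=j!\,s_c(j),\qquad\delta^j\bigl(f(ab)-f(ba)\bigr)=j!\,s_*(j+1).$$

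So $R[1/\Delta]$ contains all the statistics (4).

Suppose that $W$ is nonsingular, $\Delta(W)\ne0$, and $W'$ agrees with $W$ through length $\ell+1$. Pad $W'$ with zeros if necessary to regard it as a point of $\mathbb C^d$. The two points agree on $R[1/\Delta]$, hence on (4). Theorem 2b1 shows that they are similar.

The same conclusion holds if $\Delta$ becomes nonzero after rescaling $\alpha$, since we may rescale both grammars. It remains to see that this covers almost all stochastic $G$. The polynomial $\Delta$ is invariant under similarity. It is therefore nonzero at some point with $\alpha$ the first coordinate, and so at such a point with small positive weights. By Lemma 1b4, it is nonzero at some stochastic grammar with $\alpha$ multiplied by a constant $\kappa>0$. For this fixed $\kappa$ it is nonzero for almost all $G$. Theorem 2c3 completes the proof. ∎

The order of the length bound is optimal for fixed $m$. If there are fewer than $d-n^2$ strings of length at most $j$, every nonempty fiber of the corresponding polynomial map has dimension greater than $n^2$. Such a fiber cannot be one similarity class. Thus $2m^j\ge d-n^2\ge n^3/2$ is necessary.

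### 3b. The Least Complex Grammar

Similar grammars may assign different probabilities to labelled trees. We show that, for a typical skeleton, counting productions selects the true grammar.

Fix $m\ge2$ and $0<p<1$. The *random skeleton* contains all terminal productions, and contains each binary production independently with probability $p$. For $p=1/2$, all sets of binary productions are equally likely. Let $E$ be the set of triples $(k,i,j)$ chosen, and put

$$R_{kj}=\{i:(k,i,j)\in E\},\qquad\eta=p(1-p)/10,\qquad s=\lceil3/(1-p)\rceil.$$

**Lemma 3b1** With probability tending to 1 as $n\to\infty$:

a) the skeleton is cyclic;

b) each index belongs to $pn^2\pm n^{3/2}$ of the sets $R_{kj}$, and each pair of distinct indices meets at least $(p+10\eta)n^2-n^{3/2}$ of them;

c) for every set $S$ of at least $\eta n$ indices, at most $n$ pairs $(k,j)$ have $|R_{kj}\cap S|<s$.

*Proof* The productions $Z_k\to Z_iZ_i$ form a random directed graph of fixed edge probability. Such a graph is Hamiltonian with probability tending to 1 [Angluin and Valiant 79]. This is a).

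The $n^2$ sets $R_{kj}$ are independent, so b) follows from Chernoff's bound. In c), a given set $S$ and pair $(k,j)$ fail with probability at most $e^{-\gamma n}$, for some $\gamma=\gamma(p)>0$. The total failure probability is at most $2^nn^{2n}e^{-\gamma n^2}$. ∎

A matrix is *monomial* if it has exactly one nonzero entry in each row and column.

**Lemma 3b2** Let $n$ be large and let $E$ satisfy Lemma 3b1. Suppose that $B$ has support $E$ and that its nonzero entries are algebraically independent over $\mathbb Q$. If $g$ is invertible and not monomial, then $B'=g^{-1}B(g\,\cdot,g\,\cdot)$ has at least $|E|+\eta n^2$ nonzero entries.

*Proof* Let $L$ be the field generated over $\mathbb Q$ by the entries of $g$, and let $\tau\le n^2$ be its transcendence degree. For a set $J$ of columns, let $N(J)$ count the nonzero entries of $B'$ whose middle index lies in $J$.

All entries of $B'$ with middle index in $J$ are linear forms over $L$ in the $|E|$ weights. Since $g$ is invertible, they span the same space as the forms $\sum_iB_{kij}g_{ih}$, with $k,j$ arbitrary and $h\in J$. Different pairs $(k,j)$ involve disjoint sets of weights. The dimension of this space is therefore

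$$\rho(J)=\sum_{k,j}\operatorname{rank}g[R_{kj},J],$$

where $g[R,J]$ is the submatrix with rows $R$ and columns $J$.

These entries, together with $|E|-\rho(J)$ further linear forms, generate all the weights over $L$. The weights have transcendence degree at least $|E|-\tau$ over $L$. Hence

$$N(J)\ge\rho(J)-\tau.\tag{7}$$

*Case 1: $\tau\le2\eta n^2$.* Let $r\ge1$ be the number of columns with more than one nonzero entry. The remaining columns, forming a set $J_0$, have their nonzero entries in distinct rows. By b),

$$\rho(J_0)\ge|E|-r(pn^2+n^{3/2}).$$

Each of the $r$ other columns has $\rho\ge(p+10\eta)n^2-n^{3/2}$. Apply (7) to $J_0$ and to each of these columns separately. The number of nonzero entries is at least

$$|E|+r(10\eta n^2-2n^{3/2})-2(r+1)\eta n^2\ge|E|+\eta n^2.$$

*Case 2: $\tau>2\eta n^2$.* Adjoin the columns to $\mathbb Q$ in order. Each raises the transcendence degree by at most $n$, so at least $\eta n$ of them raise it by at least $\eta n$. For each such column $h$, choose a set $S_h$ of at least $\eta n$ rows whose entries are algebraically independent over all earlier columns. Form $\lfloor\eta n/s\rfloor$ disjoint groups of $s$ such columns.

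Let $J$ be a group, and suppose that $|R\cap S_h|\ge s$ for all $h\in J$. Then $g[R,J]$ has rank $s$. Otherwise one of its columns would be a linear combination of at most $s-1$ earlier ones, and would have transcendence degree at most $s-1$ over them. By c) and (7),

$$N(J)\ge s(n^2-sn)-n^2\ge spn^2+2n^2-s^2n.$$

For the set $J_0$ of ungrouped columns, choose $|J_0|$ rows giving an invertible submatrix. The rank of $g[R,J_0]$ is at least the number of these rows in $R$. So b) and (7) give

$$N(J_0)\ge|J_0|(pn^2-n^{3/2})-n^2.$$

The total is at least $(p+2\eta/s)n^3-O(n^{5/2})$. Since $|E|\le pn^3+n^{5/2}$, the claim follows. ∎

**Theorem 3b3** Fix $m\ge2$ and $0<p<1$. With probability tending to 1 as $n\to\infty$, the random skeleton has the following property. For almost every proper stochastic grammar $G$ on it, every equivalent stochastic grammar in Chomsky normal form either is a renaming of $G$, with the same probabilities, or has strictly more productions.

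No restriction is placed on the number of variables in the competitor. The proper grammars have positive measure, since they include all those in which each variable chooses a binary production with probability less than $1/2$.

*Proof* Assume the conclusions of Lemma 3b1, with $n$ large enough for Lemma 3b2 and for $\eta n>m$. Let $P=|E|+mn$ be the number of productions. For almost all probabilities, $G$ is nonsingular and the $P-n$ probabilities other than those of $Z_k\to a$ are algebraically independent.

Let $H$ be an equivalent stochastic grammar with $n'$ variables and $P'$ productions. Theorem 2b1 gives $n'\ge n$.

*Suppose $n'=n$.* Then $H=G^g$. If $g$ is not monomial, Lemma 3b2 gives $P'>P$. Otherwise, after renaming, $g$ is diagonal, with diagonal $v$ and $v_1=1$. The terminal probabilities of $H$ show that $v$ is positive. Its normalization says that

$$v=\sum_c\lambda_c+Q(v).\tag{8}$$

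The least nonnegative solution of (8) is the vector of termination probabilities of $G$. This is the all-ones vector, because $G$ is proper and every variable is reachable. Thus $v\ge1$. If $v_k=1$ and $Z_k\to Z_iZ_i$ is present, (8) forces $v_i=1$. Following the cycle gives $v=1$, so $H=G$.

*Suppose $n'>n$.* Let $F$ be the countable field generated over $\mathbb Q$ by the string probabilities. An automorphism of $\mathbb C$ fixing $F$ takes $G$ to an equivalent weighted grammar with the same support and with weights still summing to 1 for each left side. By Theorem 2b1 and Lemma 3b2, this grammar is $G^g$ for a monomial $g$. The vector of row sums of $g$ satisfies (8).

Since $Q$ has no nontrivial zero, the solutions of (8) form a bounded complex algebraic set, which is finite. So $G$ has only finitely many images under these automorphisms. Its probabilities are therefore algebraic over $F$, and $F$ has transcendence degree $P-n$.

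But $F$ is contained in the field generated by the probabilities of $H$, whose transcendence degree is at most $P'-n'$. Hence $P'\ge P+n'-n>P$. ∎

### 3c. Learning the Grammar from Frequencies

We now suppose that the learner receives independent random strings from a proper stochastic grammar. It is told the alphabet and nothing else. The probabilities may be arbitrary real numbers.

**Theorem 3c1** There is an effective device with the following property. If $G$ satisfies the conclusion of Theorem 3b3, then with probability 1 the device eventually guesses a fixed renaming of the skeleton of $G$. Its estimated production probabilities converge to the true ones, up to renaming.

*Proof* List the skeletons by number of productions; there are finitely many of each size. List the strings by length.

After $t$ observations, call a skeleton *acceptable* if some nonnegative normalized assignment on it matches the observed frequency of each of the first $t$ strings to within $t^{-1/4}$. By (F3), this can be decided and an algebraic witness found. The device outputs the first acceptable skeleton among the first $t$, together with a witness. If there is none, it makes an arbitrary guess.

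By Hoeffding's inequality, the probability that some tested frequency differs from its true value by more than $t^{-1/4}$ is at most $2te^{-2\sqrt t}$. These bounds are summable. So with probability 1 this happens only finitely often, and every skeleton which can represent $f_G$ exactly is eventually always acceptable.

Conversely, suppose that a skeleton is acceptable infinitely often. Its assignments form a compact set, and each string probability is a polynomial in the assignment. Every accumulation point of its witnesses therefore represents $f_G$ exactly.

The device thus settles on the first skeleton which can represent $f_G$. By Theorem 3b3 this is a renaming of the true skeleton, and every accumulation point of the estimates is a renaming of $G$. ∎

In particular, the learner recovers the distribution on labelled derivation trees, although it sees no tree and no negative example.

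## 4. Extensions

The results concern what the frequencies determine. They give no efficient procedure for finding it. Theorem 3a2 shows that, for a fixed alphabet, a table of polynomially many exact probabilities suffices on the complete skeleton. It would be valuable to know whether that table can be inverted in polynomial time, and how accurately it must be measured.

We have not proved the logarithmic length bound for the random skeleton. Nor does the method cover general sparse skeletons: by Lemma 2a1 a), a nonsingular grammar must have $Z_iZ_i$ as a right side for every $i$. Finally, Corollary 2b2 leaves open the equivalence problem for singular grammars, where Example 1b3 shows that transformations other than similarity occur.
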